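# Sharp cube-root convergence and window-by-window strategies in two-player zero-sum stochastic Bayesian games with persistent classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the long-run behavior of a family of two-player zero-sum stochastic Bayesian games, in which each player has a private state driven by the public actions of both. We assume that each player's states fall into classes whose evolution the actions cannot alter, and that two states of one class can be coupled at a bounded total cost in payoff. Under this assumption the $N$-stage value per stage converges at rate $O(N^{-1/3})$ to the solution of a Mertens–Zamir system. The exponent is optimal: for every $\varepsilon>0$, a single finite game satisfying the assumption has error at least $N^{-1/3-\varepsilon}$ for all large $N$. Under the same assumption we identify the best guarantee of a strategy that does not know the horizon. A window-by-window strategy with windows of length $n$ attains it within $O(1/n)$ in the long run. Convergence at rate $O(N^{-1/3})$ also holds whenever the actions change the transition probabilities without changing which of them are positive.

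## 1 Introduction

In many security problems, two opponents watch each other's moves for a long time while each keeps its own condition hidden. Part of that condition, such as a device's hardware, is permanent. Another part, such as its position, changes in response to the moves of both sides. Stochastic Bayesian games model these problems.

Orpa and Li [13], building on [9], gave linear programs (LPs) for the security strategies of such games. The LPs grow exponentially with the horizon, so they proposed to solve short windows and to pass a vector payoff from each window to the next. Their performance bound uses only the first window and relies on discounting for the others. It leaves open what a long game is worth, and whether short windows can secure that amount.

The literature answers these questions in special cases. For fixed states, Aumann and Maschler [2] and Mertens and Zamir [10] proved that the value per stage converges with error $O(N^{-1/2})$, and this order is attained [18]. Renault [14] and Neyman [12] treated one private Markov chain that the actions do not affect. Renault [15] treated games controlled by the informed player. The closest work is that of Gensbittel and Renault [7], who proved convergence for two independent uncontrolled chains and characterized the limit through a non-revealing game. To our knowledge, no rate was known in their setting, and convergence was not known when both players also steer the chains. Convergence can fail when a hidden state is controlled [20]. Recent approximation results [5, 16] assume that old information is forgotten, which excludes permanent private information.

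This paper allows permanent private information and controlled private dynamics on both sides. The results are as follows.

1. Under the class assumption of Section 4, the value per stage converges with error $O(N^{-1/3})$, and the limit solves a Mertens–Zamir system (Theorem 1).
2. Convergence at this rate holds for every game whose transition matrices have action-independent supports. Reducible, periodic and transient dynamics are allowed (Theorem 2).
3. Under the class assumption, we find the best long-run guarantee of a horizon-independent strategy. An algorithm that solves two $n$-stage LPs per window attains it within $O(1/n)$ (Theorem 3).
4. The exponent $1/3$ is optimal under the class assumption. It is attained by a sequence of games with action-independent supports and fixed constants (Theorem 4). It is approached by single games, whose supports depend on the actions (Theorem 5).

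The classical square-root law therefore fails, although actions are perfectly observed. With fixed states, the exponent $1/3$ was known to arise from imperfect monitoring [19].

Section 2 gives the model, Section 3 the known tools, and Section 4 the assumption and the questions. Section 5 studies a single window and gives the algorithm. Section 6 proves the upper bounds and Section 7 the lower bounds.

## 2 Game model

We use the model of [13]. A game is a tuple $(\mathcal K,\mathcal L,\mathcal A,\mathcal B,p,q,P,Q,G)$ with the following components.

- $\mathcal K,\mathcal L$ are the finite state sets of players 1 and 2, and $\mathcal A,\mathcal B$ are their finite action sets.
- $p\in\Delta(\mathcal K)$ and $q\in\Delta(\mathcal L)$ are the laws of the independent initial states.
- $P_{a,b}$ and $Q_{a,b}$ are transition matrices on $\mathcal K$ and $\mathcal L$.
- $G_{k,l}(a,b)$ is the stage payoff, which player 1 maximizes and player 2 minimizes.

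At stage $t$ each player sees its own state, $k_t$ or $l_t$. The actions $a_t,b_t$ are chosen simultaneously and made public. The two states then move independently according to $P_{a_t,b_t}$ and $Q_{a_t,b_t}$. Payoffs are not observed. Players have perfect recall and may randomize privately, so mixed and behavioral strategies are interchangeable.

For strategies $\sigma,\tau$ and $\lambda\in(0,1]$, put

$$\gamma_{N,\lambda}(p,q,\sigma,\tau)=E\sum_{t=1}^N\lambda^{t-1}G_{k_t,l_t}(a_t,b_t),\qquad \Lambda=\sum_{t=1}^N\lambda^{t-1}.$$

We allow $N=\infty$ when $\lambda<1$. The value is $v_{N,\lambda}(p,q)$, and we omit $\lambda$ when it equals 1. Let $\bar G=\max G-\min G$. Adding a constant to $G$ affects none of our error bounds, so outside Section 7 we take $0\le G\le\bar G$.

## 3 Preliminary results

### 3.1 Public histories and the recursive formula

A public history $h$ is a finite sequence of action pairs. Let $R(h)$ be the probability that player 1 plays its actions in $h$ when player 2's actions are fixed as in $h$. Define $S(h)$ likewise for player 2. The probability of $h$ is $R(h)S(h)$.

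The same factorization holds when the private histories are included. Hence, given $h$, the two private histories are independent, and the law of each depends only on its owner's initial law and strategy. The play after $h$ is a play of the game that starts from the conditional state laws $p_h,q_h$. Indeed, a player can reproduce its continuation in that game by redrawing its private past given its current state.

The value satisfies the recursive formula [13, Lemma 1]

$$v_{N,\lambda}(p,q)=\max_X\min_Y E\big[G_{k,l}(a,b)+\lambda v_{N-1,\lambda}(p^+,q^+)\big].\tag{1}$$

Here $X\in\Delta(\mathcal A)^{\mathcal K}$, $Y\in\Delta(\mathcal B)^{\mathcal L}$, and $p^+,q^+$ are the laws of the next states given $(a,b)$.

### 3.2 Splitting and the Mertens–Zamir system

Let $\Theta,\Omega$ be finite sets. For a function of $(\pi,\rho)\in\Delta(\Theta)\times\Delta(\Omega)$, $\operatorname{Cav}$ denotes the concave envelope in $\pi$ and $\operatorname{Vex}$ the convex envelope in $\rho$.

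Suppose that a player knows $\theta\sim\pi$, and that $\pi=\sum_j\chi_j\pi^j$ is a convex combination. The player can draw $j$ with probability $\chi_j\pi^j(\theta)/\pi(\theta)$. Then $j$ has law $\chi$, and $\theta$ has law $\pi^j$ given $j$. This operation is called *splitting* [2].

**Proposition 1** (Mertens and Zamir [11]; see also [8]). *For every continuous $u$ on $\Delta(\Theta)\times\Delta(\Omega)$, there is a unique continuous $w$ such that*

$$w=\operatorname{Cav}\min(u,w)=\operatorname{Vex}\max(u,w).\tag{2}$$

In particular, $w$ is concave in $\pi$ and convex in $\rho$, and it lies between $\min u$ and $\max u$.

## 4 Problem statement

**Assumption 1 (persistent classes).** The set $\mathcal K$ is partitioned into classes $\mathcal K_\theta$, $\theta\in\Theta$, and there is $D\ge0$ such that the following hold.

(i) For some permutation $\varphi$ of $\Theta$, every $P_{a,b}$ sends $\mathcal K_\theta$ into $\mathcal K_{\varphi(\theta)}$ with probability one.

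(ii) There is a function $d$ with values in $[0,D]$, defined on pairs of states in a common class, with $d(k,k)=0$. For each such pair $(k,\tilde k)$ and each $(a,b)$, some coupling $(k',\tilde k')$ of $P_{a,b}(k,\cdot)$ and $P_{a,b}(\tilde k,\cdot)$ satisfies

$$\max_l|G_{k,l}(a,b)-G_{\tilde k,l}(a,b)|+E\,d(k',\tilde k')\le d(k,\tilde k).\tag{3}$$

The symmetric conditions hold for player 2, with classes $\mathcal L_\omega$, $\omega\in\Omega$, and the same $D$.

Inequality (3) is an undiscounted form of the bisimulation inequality of [6]. Games with fixed states satisfy the assumption with singleton classes and $D=0$. The jamming game of [13] satisfies it with one class per player and $D=\bar G/0.3$, because any two rows of one of its transition matrices overlap in mass at least $0.3$.

A player's *label* is the class of its initial state. We write $\pi,\rho$ for the label laws induced by $p,q$. Let $\kappa$ be the least common multiple of the orders of the two permutations. After any multiple of $\kappa$ stages, the current class equals the label. Put

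$$J=\max(|\Theta|,|\Omega|),\qquad \bar D=(\bar G+3D)/2.$$

We ask whether $v_{N,\lambda}/\Lambda$ converges as $\Lambda\to\infty$, how fast it does so, and how much a player can secure by solving windows of a fixed length.

## 5 Non-revealing windows and the LP-based strategy

Assumption 1 holds throughout this section.

### 5.1 Virtual states

A player can maintain a *virtual state* $\tilde k$ in the class of its true state. After observing the actions and its true transition, it draws the next virtual state from the conditional law of the coupling in (3). The virtual state then moves according to $P_{a,b}$.

Summing (3) over the stages bounds the expected total absolute difference between true and virtual payoffs. The bound is $D$ times the expected number of times that the player resets the virtual state. An initial choice different from the true state counts as one reset. Simulated state sequences were used for uncontrolled chains in [12].

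**Lemma 1.** *Let $p,\tilde p$ have the same label law. For every strategy $\tilde\sigma$ there is a strategy $\sigma$ such that, for all $q,\tau,n$,*

$$|\gamma_n(p,q,\sigma,\tau)-\gamma_n(\tilde p,q,\tilde\sigma,\tau)|\le D.$$

*The labels and the public history have the same joint law in the two plays.*

*Proof.* Draw a virtual state from $\tilde p$ conditioned on the true label, and apply $\tilde\sigma$ to the virtual states. The virtual play has the law generated by $(\tilde p,q,\tilde\sigma,\tau)$, and there is at most one reset. ∎

### 5.2 The non-revealing value

Following [14, 7], call a strategy *non-revealing* if the conditional law of its owner's label remains the initial one. It may still reveal information about the state within a class. For player 1 the condition is $R(h,\theta)=\pi(\theta)R(h)$ for all $h$ and $\theta$, where $R(h,\theta)$ is the part of $R(h)$ with label $\theta$.

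These constraints are linear in the mixed strategy, and strategies that ignore the state satisfy them. So the $n$-stage game in which both players must be non-revealing has a value, denoted $u_n(p,q)$.

Fix reference states $k_\theta\in\mathcal K_\theta$ and $l_\omega\in\mathcal L_\omega$. Write $p^\pi=\sum_\theta\pi(\theta)\delta_{k_\theta}$ and $q^\rho=\sum_\omega\rho(\omega)\delta_{l_\omega}$.

**Lemma 2.** *There is a function $u(\pi,\rho)$, which is $\bar G$-Lipschitz for the $\ell_1$ norm, such that*

$$|u_n(p,q)-n\,u(\pi,\rho)|\le2D$$

*for all $p,q$ and every multiple $n$ of $\kappa$.*

*Proof.* Fix $\pi,\rho$. Let $m_n$ and $M_n$ be the infimum and supremum of $u_n(p,q)$ over pairs with these label laws. Lemma 1 preserves the non-revealing property. Applying it to each player gives $M_n-m_n\le2D$.

Let $n,n'$ be multiples of $\kappa$, and let $\tau$ be non-revealing for $n+n'$ stages. Player 1 can obtain at least $m_n$ in the first $n$ stages by a non-revealing strategy. After a history $h$ of positive probability, $p_h,q_h$ have label laws $\pi,\rho$, and the continuation of $\tau$ is non-revealing. Player 1 can therefore obtain at least $m_{n'}$ by a non-revealing continuation. After other histories it ignores its state.

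Thus $m_{n+n'}\ge m_n+m_{n'}$, and symmetrically $M_{n+n'}\le M_n+M_{n'}$. By Fekete's lemma, $m_n/n$ and $M_n/n$ have a common limit $u$ along multiples of $\kappa$, and $m_n\le nu\le M_n$.

For the Lipschitz bound, consider the strategies whose public weights $R(h)$ are the same from all the reference states. They are non-revealing for every $p^\pi$. Conversely, a strategy that is non-revealing for $p^\pi$ becomes one of these if its labels of probability zero imitate the common public behavior. The same holds for player 2.

Hence $u_n(p^\pi,q^\rho)$ is the value of a game whose strategy sets do not depend on $(\pi,\rho)$. Its payoff is $n\bar G$-Lipschitz in $(\pi,\rho)$. Divide by $n$ and pass to the limit. ∎

### 5.3 Concealing a label

The next lemma is the main step. It turns any strategy into a non-revealing one, at a cost per stage proportional to the information released over the whole window. Each correction of an action costs at most $D$, however much of the window remains.

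Let $\rho_t$ be the conditional law of player 2's label given the public history $h_t$ before stage $t$.

**Lemma 3.** *For every $q$ and every $n$-stage strategy $\tau$, there is a non-revealing $\bar\tau$ such that, for all $p,\sigma$,*

$$|\gamma_n(p,q,\sigma,\tau)-\gamma_n(p,q,\sigma,\bar\tau)|\le\bar D\,n\,E_{\sigma,\tau}\|\rho_{n+1}-\rho\|_1 .$$

*Proof.* Ignore labels with $\rho(\omega)=0$ and histories with $S(h)=0$. Under $\tau$, let $F_\omega(l,b\mid h)$ be the law of the current state and action given $(\omega,h)$. Let $y_\omega(b\mid h)$ be its action marginal, and $z_\omega(l\mid h,b)$ the law of the state given the action.

Where these laws condition on null events, define them by induction on the length of $h$. Take any law on the current class for $z_\omega(\cdot\mid h,b)$. At the history $(h,a,b)$, take any $F_\omega$ with state marginal $z_\omega(\cdot\mid h,b)Q_{a,b}$. Finally, put

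$$y(b\mid h_t)=\sum_\omega\rho_t(\omega)y_\omega(b\mid h_t).$$

The strategy $\bar\tau$ starts with its virtual state equal to its true state. With label $\omega$, history $h$ and virtual state $\tilde l$, it acts as follows.

1. Draw a proposal $\tilde b$ from $F_\omega(\cdot,\cdot\mid h)$ conditioned on $\tilde l$.
2. Given $\tilde b$, draw $b$ from a maximal coupling of $y_\omega(\cdot\mid h)$ and $y(\cdot\mid h)$.
3. If $b\ne\tilde b$, reset $\tilde l$ to a fresh sample from $z_\omega(\cdot\mid h,b)$.
4. Play $b$, and move $\tilde l$ as in Section 5.1.

We claim that after step 3, given $(\omega,h)$, the pair $(\tilde l,b)$ has law $y(b\mid h)z_\omega(\tilde l\mid h,b)$. By induction, $(\tilde l,\tilde b)$ has law $F_\omega$ after step 1. Step 2 does not look at $\tilde l$, so the state has law $z_\omega(\cdot\mid h,b)$ when the proposal is kept. Step 3 gives it the same law otherwise. Step 4 then produces the state marginal needed at the next stage, which proves the claim.

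The action law $y$ does not depend on $\omega$. So $\bar\tau$ is non-revealing, and the public history has the same law under $(\sigma,\bar\tau)$ as under $(\sigma,\tau)$. Regard $\rho_t$ as the function of that history defined by $\tau$, and put $\delta=E\|\rho_{n+1}-\rho\|_1$. Since $(\rho_t)$ is a martingale, $E\|\rho_t-\rho\|_1\le\delta$ for $t\le n+1$.

Given $h_{t+1}$, let $g_\omega\in[0,\bar G]$ be the expected payoff of stage $t$ when player 2's state has law $z_\omega(\cdot\mid h_t,b_t)$. The conditional payoff under $\tau$ is $\sum_\omega\rho_{t+1}(\omega)g_\omega$. The conditional virtual payoff under $\bar\tau$ is $\sum_\omega\rho(\omega)g_\omega$. Their expectations differ by at most $\bar G\delta/2$.

It remains to count resets. Put $e_\omega=\frac12\|y_\omega(\cdot\mid h_t)-y(\cdot\mid h_t)\|_1\in[0,1]$. By Bayes' rule,

$$\sum_\omega\rho_t(\omega)e_\omega=\tfrac12E\big[\|\rho_{t+1}-\rho_t\|_1\mid h_t\big].$$

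The probability of a reset at stage $t$ is therefore

$$E\sum_\omega\rho(\omega)e_\omega\le\tfrac12E\|\rho_{t+1}-\rho_t\|_1+\tfrac12E\|\rho_t-\rho\|_1\le\tfrac32\delta.$$

Each reset costs at most $D$. Summing both errors over the $n$ stages proves the lemma. ∎

Lemmas 2 and 3 immediately give the following bound. Its symmetric version holds for player 2.

**Corollary 1.** *Let $n$ be a multiple of $\kappa$, and let $\sigma$ be optimal in the $n$-stage non-revealing game at $(p,q)$. Then for every $\tau$,*

$$\gamma_n(p,q,\sigma,\tau)+\bar Dn\,E\|\rho_{n+1}-\rho\|_1\ \ge\ u_n(p,q)\ \ge\ n\,u(\pi,\rho)-2D.\tag{4}$$

### 5.4 Vector payoffs and the algorithm

Player 1 cannot compute $\rho_t$ without knowing $\tau$. Duality replaces it by a vector payoff that player 1 can compute from the public history. Fix a multiple $n$ of $\kappa$, and write $U(\pi,\rho)=u_n(p^\pi,q^\rho)$.

**Lemma 4.** *Let $\sigma$ be optimal in the $n$-stage non-revealing game at $(p^\pi,q^\rho)$. There is a map $\xi$ from $n$-stage public histories to $\mathbb R^\Omega$, with $\|\xi\|_\infty\le n(\bar G+4\bar D)$, such that*

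$$\langle\rho,\xi(h)\rangle\ge U(\pi,\rho)\quad\text{for all }h,\tag{5}$$

$$\gamma_n(p^\pi,\delta_{l_\omega},\sigma,\tau)\ge E\,\xi_\omega(h)\quad\text{for all }\omega,\tau.\tag{6}$$

*The expectation in (6) refers to the play on its left side.*

*Proof.* For a map $\zeta$ from histories to $[-1,1]^\Omega$, put $\zeta^0_\omega(h)=\zeta_\omega(h)-\langle\rho,\zeta(h)\rangle$. With $\omega$ the random label, we have $E\|\rho_{n+1}-\rho\|_1=\max_\zeta E\zeta^0_\omega(h)$. The expectation on the right is bilinear in $\zeta$ and the mixed strategy $\tau$. By (4) and the minimax theorem, a single $\zeta$ satisfies

$$\gamma_n(p^\pi,q^\rho,\sigma,\tau)+\bar Dn\,E\zeta^0_\omega(h)\ge U(\pi,\rho)\quad\text{for all }\tau.$$

Let $c_\omega$ be the minimum of the left side over $\tau$ when player 2 starts at $l_\omega$. Then $\langle\rho,c\rangle\ge U(\pi,\rho)$ and $|c_\omega|\le n(\bar G+2\bar D)$. Take $\xi_\omega(h)=c_\omega-\bar Dn\,\zeta^0_\omega(h)$. ∎

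The strategy $\sigma$ is computed by a sequence-form LP [17], since both players' non-revealing constraints are linear in their realization plans. Given $\sigma$, a second LP computes $\xi$, after the minimization over $\tau$ in (6) is dualized. The sizes of both LPs depend only on the game and on $n$.

**Algorithm 1 (player 1).**

1. Discard the labels $\omega$ with $\rho(\omega)=0$. Split $\pi$ so as to attain $\operatorname{Cav}\operatorname{Vex}U(\pi,\rho)$, and call the resulting law $\hat\pi$.
2. Choose a supporting vector $\mu$ with $\langle\mu,\rho'\rangle\le U(\hat\pi,\rho')$ for all $\rho'$ and $\langle\mu,\rho\rangle=\operatorname{Vex}U(\hat\pi,\rho)$. Set $\nu=0$.
3. Let $\rho'$ be the probability vector proportional to $\nu^-=\max(-\nu,0)$, or any probability vector if $\nu^-=0$. Compute $\sigma$ and $\xi$ from Lemma 4 at $(\hat\pi,\rho')$.
4. Reset the virtual state to $k_\theta$, where $\theta$ is the true label. Play $\sigma$ on the virtual states for $n$ stages, and record the public history $h$ of this window.
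5. Replace $\nu$ by $\nu+\xi(h)-\mu$, and return to step 3.

Steps 1 and 2 are carried out once and do not depend on $N$. Step 3 is Blackwell's rule [3]. Passing a vector payoff between windows is the idea of [13], but the vector and its update here differ from theirs.

## 6 Performance analysis

### 6.1 The limit value

**Theorem 1.** *Suppose Assumption 1 holds, and let $w$ solve (2) for the function $u$ of Lemma 2. For every multiple $n$ of $\kappa$,*

$$|v_{N,\lambda}(p,q)-\Lambda w(\pi,\rho)|\le n\bar G+2D\Big(\frac\Lambda n+1\Big)+\bar D\sqrt{2n(\Lambda+n)\ln J}.\tag{7}$$

*Consequently $|v_{N,\lambda}/\Lambda-w|\le C\Lambda^{-1/3}$, where $C$ depends only on $\bar G,D,J,\kappa$.*

*Proof.* Fix $\tau$. We construct a reply by the splitting argument of [10], with (4) in place of a one-stage estimate.

Extend the play with stages of weight zero if necessary, and cut it into windows of length $n$. Let $c_i$ be the weight of the first stage of window $i$. The weights are nonincreasing, so

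$$\sum_ic_i^2\le\sum_ic_i\le\Lambda/n+1.$$

Let $\mathcal F_i$ consist of the public history before window $i$ and the outcomes of player 1's earlier splittings. Let $\pi^{(i)},\rho^{(i)}$ be the label laws given $\mathcal F_i$. By (2), player 1 can split $\pi^{(i)}$ into a random law $\pi^{(i+1)}$ such that

$$E\big[\min(u,w)(\pi^{(i+1)},\rho^{(i)})\mid\mathcal F_i\big]=w(\pi^{(i)},\rho^{(i)}).\tag{8}$$

It then plays the strategy of Corollary 1 for the current conditional state laws, which it can compute because $\tau$ is fixed. This strategy is non-revealing, so its label law at the end of the window is indeed $\pi^{(i+1)}$.

Given $\mathcal F_i$ and the splitting, $\rho^{(i+1)}$ has mean $\rho^{(i)}$. Convexity of $w$ in $\rho$ and (8) show that $Ew(\pi^{(i)},\rho^{(i)})$ is nondecreasing in $i$. Using (8) again gives $Eu(\pi^{(i+1)},\rho^{(i)})\ge w(\pi,\rho)$. By (4), the expected unweighted payoff of window $i$ is at least

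$$n\,w(\pi,\rho)-2D-\bar Dn\delta_i,\qquad\delta_i=E\|\rho^{(i+1)}-\rho^{(i)}\|_1.$$

Let $H$ denote entropy. Pinsker's inequality gives $\delta_i^2\le2E[H(\rho^{(i)})-H(\rho^{(i+1)})]$, so $\sum_i\delta_i^2\le2\ln J$. By the Cauchy–Schwarz inequality,

$$n\sum_ic_i\delta_i\le\sqrt{2n(\Lambda+n)\ln J}.$$

Finally, consider the weighted sum of the stage payoffs minus $w(\pi,\rho)$. Replacing each stage weight by the weight $c_i$ of its window changes this sum by at most $n\bar G\sum_i(c_i-c_{i+1})=n\bar G$.

These estimates give the lower bound on $v_{N,\lambda}$ in (7). The upper bound is symmetric. For the last claim take $n=\kappa\lceil\Lambda^{1/3}\rceil$. ∎

For fixed states, $D=0$ and $n=1$ recover the classical square-root bound. With one class per player, every strategy is non-revealing, and Lemma 2 gives the stronger bound $|v_N-Nw|\le2D$.

The next theorem has a hypothesis that can be read directly from the matrices. Its proof is in the Appendix.

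**Theorem 2.** *Suppose that the sets of positive entries of $P_{a,b}$ and of $Q_{a,b}$ do not depend on $(a,b)$. Then there are a function $v_*(p,q)$ and a constant $C$, both depending on the game, such that*

$$|v_{N,\lambda}(p,q)/\Lambda-v_*(p,q)|\le C\Lambda^{-1/3}\quad\text{for all }p,q,N,\lambda.$$

This includes every pair of uncontrolled chains.

### 6.2 Strategies that do not know the horizon

**Theorem 3.** *Suppose Assumption 1 holds, and put $\underline w=\operatorname{Cav}\operatorname{Vex}u(\pi,\rho)$.*

*(a) Let $\sigma$ be Algorithm 1, with $n$ a multiple of $\kappa$. There is a constant $C$, depending on the game, on $(p,q)$ and on $n$, such that*

$$\gamma_N(p,q,\sigma,\tau)/N\ge\underline w-4D/n-C/\sqrt N\quad\text{for all }N,\tau.$$

*(b) For every strategy $\sigma$ for the infinite play and every $\varepsilon>0$, some $\tau$ satisfies $\limsup_N\gamma_N(p,q,\sigma,\tau)/N\le\underline w+\varepsilon$.*

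*The symmetric statements hold for player 2, with $\operatorname{Vex}\operatorname{Cav}u$.*

*Proof.* (a) Condition on the outcome of step 1. By (5), each increment $z=\xi(h)-\mu$ satisfies $\langle\nu^-,z\rangle\ge0$. Hence

$$\|(\nu+z)^-\|_2^2\le\|\nu^--z\|_2^2\le\|\nu^-\|_2^2+\|z\|_2^2.$$

The increments are bounded, so after $m$ windows every coordinate of $\nu$ is at least $-C'\sqrt m$.

At the start of a window, condition also on everything player 2 knows, including its label $\omega$. Player 1's label still has law $\hat\pi$. Its reset costs at most $D$. By Lemma 1, player 2's continuation can be reproduced from $l_\omega$, with the same law of the public history and a further payoff difference of at most $D$. By (6), the expected payoff of the window is at least $E\xi_\omega(h)-2D$.

Against label $\omega$, the first $m$ windows thus yield at least $m(\mu_\omega-2D)-C'\sqrt m$. Average over $\omega$ and over step 1. Lemma 2 gives $\operatorname{Cav}\operatorname{Vex}U\ge n\underline w-2D$, and an incomplete last window changes the total by a bounded amount.

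(b) We follow the argument of Aumann, Maschler and Stearns [2]. Let $\pi_t$ be the conditional law of player 1's label. The law of this martingale depends on $\tau$ only through the weights $S(h)$. A strategy that ignores its state can reproduce any such weights.

Fix $\eta>0$. Choose such a strategy and a multiple $t_0$ of $\kappa$ for which $E\|\pi_{t_0+1}\|_2^2$ is within $\eta^2$ of its supremum over all strategies and times. Put $\pi_*=\pi_{t_0+1}$. Under every continuation, $E\|\pi_t-\pi_*\|_2^2\le\eta^2$ for $t>t_0$.

After these $t_0$ stages, player 2's label law is still $\rho$. It splits $\rho$ so as to attain $\operatorname{Vex}u(\pi_*,\rho)$. It then uses its version of Corollary 1 in successive windows of length $n$. Since $u$ is Lipschitz,

$$\limsup_N\gamma_N/N\le E\operatorname{Vex}u(\pi_*,\rho)+2D/n+O(\eta)\le\underline w+2D/n+O(\eta).$$

Take $n$ large and $\eta$ small. ∎

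Thus the uniform maxmin and minmax exist. They can differ from the limit value $w$, as they already do for fixed states [2, 10]. When only one player has more than one class, all three coincide.

## 7 Case study: tracking a belief

We now show that the exponent in Theorem 1 is optimal. In our games, player 2 must track a belief that player 1 moves, and it pays for changing its estimate. Switching costs are known to produce regret of order $N^{2/3}$ in some online learning problems [4]. Here the cost must be produced by a finite private state.

Player 2 has a single state in this section. Then (2) reduces to $w=\operatorname{Cav}u$.

### 7.1 A tracking lemma

Let $\theta\in\{0,1\}$ be uniform and known to player 1. In each round $r=0,\dots,T$, player 1 announces a binary message and a sign $\alpha_r$. Player 2, who may see both, announces $\beta_r\in[0,1]$. Let $c$ be nondecreasing and subadditive, with $c(0)=0$. Define

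$$Z=\sum_{r=1}^T\big[\alpha_r(\theta-\beta_r)+|\beta_r-\beta_{r-1}|+c(|\beta_r-\beta_{r-1}|)\big].$$

**Lemma 5.** *Let $g,\ell$ be positive integers, with $g$ even and $T\ge\ell g^2/2$. Player 1 has a strategy, using only $\theta$ and the announcements, that guarantees*

$$EZ\ge\frac{g^2}8\min\Big\{\frac\ell{4g},\ c\Big(\frac1{4g}\Big)\Big\}.$$

*Proof.* Put $\eta=1/(2g)$, and let $\pi$ denote the current public probability that $\theta=1$. Starting at round 1, form $g^2/2$ blocks of $\ell$ rounds. In the first round of each block, if $0<\pi<1$, player 1 uses its message to split $\pi$ into $\pi\pm\eta$ with equal probabilities. All other messages are constant.

In each round $r\ge1$, player 1 takes $\alpha_r$ to be the sign of $\pi-\beta_{r-1}$, using the updated $\pi$. This reveals nothing further. The expected $r$th term of $Z$ is then at least

$$E\big[|\pi-\beta_{r-1}|+c(|\beta_r-\beta_{r-1}|)\big]\ge0.\tag{9}$$

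Let $\beta^\circ$ be player 2's last announcement before a block. If $\pi$ moves in that block, then $|\pi-\beta^\circ|\ge\eta$ with conditional probability at least $1/2$. On this event there are two cases. If player 2 stays within $\eta/2$ of $\beta^\circ$ throughout the block, the first terms in (9) sum to at least $\ell\eta/2$. Otherwise the second terms sum to at least $c(\eta/2)$.

The final variance of $\pi$ is at most $\eta^2g^2/2=1/8$, so $\pi$ reaches $\{0,1\}$ with probability at most $1/2$. Each block therefore contributes at least $\frac14\min\{\ell\eta/2,c(\eta/2)\}$. ∎

### 7.2 Games with action-independent supports

**Theorem 4.** *For every large $N$ there is a game with action-independent supports that satisfies Assumption 1 with $J=2$, $\kappa=1$, $D=4$ and $\bar G\le6$, and for which $v_N-Nw\ge N^{2/3}/25$.*

*Proof.* Player 1's action is a message and a sign $\alpha$. Player 2's action is $\beta\in\mathcal B=\{0,1/N,\dots,1\}$. Player 1's state is $(\theta,s)\in\{0,1\}\times\mathcal B$, initially uniform. The label $\theta$ stays fixed. The next $s$ is set to the current $\beta$ with probability $1/2$, and is otherwise drawn uniformly. The payoff is

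$$\alpha(\theta-\beta)+4\cdot\mathbf 1[s\ne\beta]-2(1-1/|\mathcal B|).$$

Assumption 1 holds with $d=4\cdot\mathbf 1[s\ne\tilde s]$.

Suppose that player 2 always plays the point of $\mathcal B$ nearest to the probability that $\theta=1$. Against a non-revealing strategy, the first term has mean at most $1/(2N)$. The other two terms together have mean zero from stage 2 on. So $u\le1/(2N)$ everywhere, and $Nw\le1/2$.

Now let player 1 use Lemma 5 with one round per stage. This strategy ignores $s$. Given the actions, the last two terms therefore have mean $2\cdot\mathbf 1[\beta_r\ne\beta_{r-1}]$. Take $c(x)=\mathbf 1[x>0]$ and $\ell=g$, where $g$ is the largest even integer with $g^3\le2(N-1)$. The first stage loses at most 3, so $v_N\ge g^2/32-3$. The claim follows because $2^{2/3}/32>1/25$. ∎

### 7.3 A single game

The games of Theorem 4 grow with $N$. To obtain a single finite game, we let player 2 announce $\beta$ digit by digit. The state cannot store the digits, so it stores random samples of them. The law of a sample changes by at least a small power of the change in $\beta$, as in Assouad's snowflake embeddings [1].

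**Theorem 5.** *For every integer $m\ge1$ there is a finite game satisfying Assumption 1, with two classes for player 1 and one state for player 2, whose limit value is $0$ and for which*

$$v_N\ge c_m\,(N/\ln N)^{(2m-1)/(3m-1)}$$

*for some $c_m>0$ and all large $N$.*

The exponent is $3/5$ for $m=2$, and it tends to $2/3$ as $m\to\infty$.

*Proof.* **The game.** Put $M=16^m$ and $\mathcal B=\{0,\dots,M-1\}$. Let $e_b$, $b\in\mathcal B$, be the unit vectors of $\mathbb R^M$, and put $e_*=0$. Player 1's state is $(\theta,f,s,s',o,o')$, with the following components:

- a fixed label $\theta\in\{0,1\}$;
- a bet $f\in\{-1,0,1\}$;
- two current samples $s,s'\in\mathcal B\cup\{*\}$, where $*$ means not yet taken;
- two old samples $o,o'\in\mathcal B\cup\{*\}$.

Initially $\theta$ is uniform, $f=0$, and all samples are $*$. Call a state *complete* if $f=0$ and $s,s'\ne*$. Player 2 plays a digit $b\in\mathcal B$. Player 1 either waits, or restarts with a binary message and a sign $\alpha$.

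*Waiting* pays $f\,((M-1)\theta-b)/M$. The bet is then kept with probability $1/M$ and otherwise becomes $0$. Each current sample equal to $*$ becomes $b$ with probability $3/4$. These three draws are independent.

*Restarting* pays

$$8\langle e_s-e_o,\ e_{s'}-e_{o'}\rangle-65\cdot\mathbf 1[\text{the state is not complete}],$$

and the state becomes $(\theta,\alpha,*,*,s,s')$.

Every inner product in this proof is between differences of subprobability vectors, so it lies in $[-2,2]$.

**Assumption 1 holds.** The classes are given by $\theta$. Couple two states by using the same random draws, and put

$$d(k,\tilde k)=(|f|+|\tilde f|)\mathbf 1[f\ne\tilde f]+97\cdot\mathbf 1[k\ne\tilde k]+97\cdot\mathbf 1[(s,s')\ne(\tilde s,\tilde s')].$$

Under waiting, equal components stay equal. The payoff difference is at most $1-1/M$ times the first term of $d$, and the expectation of that term is multiplied by $1/M$. Under restarting, the payoff difference is at most the second term, and the new value of $d$ equals the old third term. So (3) holds with $D=196$.

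**The limit value is at most zero.** Let $\pi\in[0,1]$ be any probability that $\theta=1$, and write $\pi=\sum_{j\ge1}b_jM^{-j}$. Let $i$ count the waiting stages since the last restart, or since the beginning. Player 2 plays $b_{i+1}$. Define

$$\pi_{[i]}=\sum_{j\ge1}b_{i+j}M^{-j},\qquad x_{[i]}=\sum_{j\ge1}3\cdot4^{-j}e_{b_{i+j}},\qquad x=x_{[0]}.$$

Put $y=e_s$ if $s\ne*$, and $y=x_{[i]}$ otherwise. Define $y'$ from $s'$ in the same way. Consider the potential

$$\Phi=f(\theta-\pi_{[i]})+8\langle y-e_o,\ y'-e_{o'}\rangle+8\langle x-y,\ x-y'\rangle,$$

which satisfies $|\Phi|\le33$. Write $\Phi^+$ for its value at the next stage.

Under waiting, $y$ and $y'$ make independent steps of mean zero, so both inner products keep their means. Also $\pi_{[i]}=(b_{i+1}+\pi_{[i+1]})/M$. Hence the payoff plus the conditional mean of $\Phi^+$ equals $\Phi$.

Under restarting,

$$\Phi^+=\alpha(\theta-\pi)+8\langle x-e_s,\ x-e_{s'}\rangle.$$

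In a complete state, the payoff plus $\Phi^+$ equals $\Phi+\alpha(\theta-\pi)$. In any other state it is at most

$$16-65+16+\alpha(\theta-\pi)\le\Phi+\alpha(\theta-\pi).$$

Thus the expected total payoff is at most $66$ plus the expected sum of $\alpha(\theta-\pi)$ over the restarts. Against a non-revealing strategy, the latter is zero. So $u\le0$ everywhere, and $w=\operatorname{Cav}u\le0$.

**The finite game has a large value.** Put $j=\lceil\log_2N\rceil$. Player 1 plays rounds $0,\dots,T$, each consisting of one restart and $j$ waiting stages. It then restarts once more and waits until the end. Take $T$ as large as possible, so that $T$ has order $N/\ln N$.

If player 2's digits in the waiting stages of round $r$ are $b_1,\dots,b_j$, put

$$\beta_r=\sum_{i=1}^jb_iM^{-i},\qquad x_r=\sum_{i=1}^j3\cdot4^{-i}e_{b_i}.$$

Player 1 chooses its messages and signs by Lemma 5, with $c(z)=z^{1/m}$. The actions are then independent of the random draws in the transitions.

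Condition on $\theta$ and all the actions. The waiting stages of round $r$ have expected payoff $\alpha_r((1-M^{-j})\theta-\beta_r)$. The two samples are independent, so the restart following round $r\ge1$ has expected payoff at least

$$8\|x_r-x_{r-1}\|_2^2-195\cdot4^{-j}.$$

Suppose that the digits of rounds $r-1$ and $r$ first differ at position $i$. Then one coordinate of $x_r-x_{r-1}$ is at least $3\cdot4^{-i}-4^{-i}$, while $|\beta_r-\beta_{r-1}|\le M^{-(i-1)}$. Hence

$$8\|x_r-x_{r-1}\|_2^2\ge2\cdot16^{-(i-1)}\ge|\beta_r-\beta_{r-1}|+|\beta_r-\beta_{r-1}|^{1/m}.$$

If the digits agree, the first and last expressions both vanish. The errors of order $4^{-j}$, round $0$ with its two adjoining restarts, and the last bet cost $O(1)$ in total. The expected payoff is therefore at least $EZ-O(1)$.

Let $g$ be the largest even integer with $g^{3-1/m}\le T$, and put $\ell=\lceil g^{1-1/m}\rceil$. Then $\ell g^2/2\le T$, and Lemma 5 gives $EZ\ge g^{2-1/m}/32$. This proves the stated bound. It also shows that the limit value is nonnegative, and hence zero. ∎

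This game also shows the benefit of carrying a statistic between windows. Suppose that player 2 starts an $n$-stage strategy afresh in every window and remembers nothing. Player 1 can restart its own optimal $n$-stage strategy on virtual states, and earns at least $v_n-D$ per window. For any $\varepsilon>0$ and suitable $m$, this is at least $n^{-1/3-\varepsilon}$ per stage when $n$ is large. With its version of Algorithm 1, player 2 concedes at most $4D/n$ per stage in the long run.

## 8 Conclusion

Stochastic Bayesian games with persistent classes have a limit value, a uniform maxmin and a uniform minmax. All three are obtained from one non-revealing value function. Windows of fixed length approach the two uniform guarantees, and the value per stage converges with the optimal exponent $1/3$.

For action-independent supports, we proved convergence at the same rate, and showed that no better exponent holds with a constant depending only on $\bar G,D,J,\kappa$. We have not determined whether a single game with action-independent supports can converge more slowly than $N^{-1/2}$.

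## 9 Appendix: proof of Theorem 2

**Recurrent states.** The positive entries of $P_{a,b}$ define one directed graph on $\mathcal K$. Call a state recurrent if it lies in a closed strongly connected component, and transient otherwise. Take as classes the cyclic subclasses of the closed components. Every transition permutes these classes in the same way, which gives Assumption 1(i) on the recurrent states.

There is an integer $r$ such that any two states of one class have paths of length $r$ to a common endpoint. Couple two copies independently until they meet, and identically afterwards. Let $\epsilon$ be the least positive transition probability. However the common actions are chosen, the copies meet within $r$ steps with probability at least $\epsilon^{2r}$.

Let $d(k,\tilde k)$ be $\bar G$ times the supremum of the expected meeting time over all adaptive choices of actions. Then $d\le\bar Gr\epsilon^{-2r}$, and conditioning on the first step gives (3). The same argument applies to player 2. Theorem 1 therefore applies to initial laws supported on recurrent states.

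**Transient states.** Let $f=v_{N,\lambda}/\Lambda$ and $f'=v_{N',\lambda'}/\Lambda'$, with $\Lambda'\ge\Lambda$. Let $e(p,q)$ be the sum of the masses that $p$ and $q$ give to transient states. Moving these masses to recurrent states changes $f$ and $f'$ by at most $\bar Ge$ each. Thus, pointwise,

$$|f-f'|\le C_1\Lambda^{-1/3}+2\bar Ge.\tag{10}$$

Define

$$\mathfrak Tf=\sup_X\inf_YEf(p^+,q^+),\qquad\mathfrak Ue=\sup_{X,Y}Ee(p^+,q^+).$$

Then $|\mathfrak Tf-\mathfrak Tf'|\le\mathfrak U|f-f'|$. In particular, $\mathfrak T$ is nonexpansive in the supremum norm.

The stage weights defining $v_{N,\lambda}$ and $\lambda v_{N-1,\lambda}$ differ by total mass one, so these functions differ by at most $\bar G$. With (1), this gives $\|f-\mathfrak Tf\|_\infty\le2\bar G/\Lambda$. Hence $\|f-\mathfrak T^tf\|_\infty\le2t\bar G/\Lambda$, and the same bound holds for $f'$.

The quantity $\mathfrak U^te$ is at most the supremum, over all strategies, of the expected number of players in a transient state after $t$ stages. Every transient state has a path to a closed component. This path is followed with probability bounded below, whatever the actions. So $\mathfrak U^te\le C_2\varrho^t$ for some $\varrho<1$. Applying $\mathfrak U^t$ to (10) gives

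$$\|f-f'\|_\infty\le4t\bar G/\Lambda+C_1\Lambda^{-1/3}+2\bar GC_2\varrho^t.$$

With $t=\lceil\Lambda^{1/3}\rceil$, the right side is $O(\Lambda^{-1/3})$. The normalized values are therefore uniformly Cauchy as $\Lambda\to\infty$. Letting $\Lambda'\to\infty$ gives the stated rate. ∎

## References

1. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
2. R. J. Aumann and M. Maschler, with R. E. Stearns. *Repeated Games with Incomplete Information*. MIT Press, 1995.
3. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.
4. N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NIPS*, 2013.
5. K. Chatterjee, D. Lurie, R. Saona and B. Ziliotto. Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480, 2026.
6. N. Ferns, P. Panangaden and D. Precup. Metrics for finite Markov decision processes. *UAI*, 2004.
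7. F. Gensbittel and J. Renault. The value of Markov chain games with incomplete information on both sides. *Math. Oper. Res.* 40, 2015.
8. R. Laraki. The splitting game and applications. *Int. J. Game Theory* 30, 2001.
9. L. Li, C. Langbort and J. Shamma. An LP approach for solving two-player zero-sum repeated Bayesian games. arXiv:1703.01957, 2017.
10. J.-F. Mertens and S. Zamir. The value of two-person zero-sum repeated games with lack of information on both sides. *Int. J. Game Theory* 1, 1971.
11. J.-F. Mertens and S. Zamir. A duality theorem on a pair of simultaneous functional equations. *J. Math. Anal. Appl.* 60, 1977.
12. A. Neyman. Existence of optimal strategies in Markov games with incomplete information. *Int. J. Game Theory* 37, 2008.
13. N. N. Orpa and L. Li. LP formulations of sufficient statistic based strategies in finite horizon two-player zero-sum stochastic Bayesian games. arXiv:2008.10187, 2020.
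14. J. Renault. The value of Markov chain games with lack of information on one side. *Math. Oper. Res.* 31, 2006.
15. J. Renault. The value of repeated games with an informed controller. *Math. Oper. Res.* 37, 2012.
16. L. Sang and C. Maheshwari. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131, 2026.
17. B. von Stengel. Efficient computation of behavior strategies. *Games Econ. Behav.* 14, 1996.
18. S. Zamir. On the relation between finitely and infinitely repeated games with incomplete information. *Int. J. Game Theory* 1, 1971.
19. S. Zamir. On repeated games with general information function. *Int. J. Game Theory* 2, 1973.
20. B. Ziliotto. Zero-sum repeated games: counterexamples to the existence of the asymptotic value and the conjecture maxmin $=\lim v_n$. *Ann. Probab.* 44, 2016.
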